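\documentclass[amsmath,amssymb,10pt,a4paper]{revtex4}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\avg}[1]{\left\langle{#1}\right\rangle}
\newcommand{\result}[2]{\par\medskip\noindent{\bf #1.} {\em #2}\par\medskip}
\newcommand{\done}{\hfill$\square$\par\medskip}

\begin{document}

\title{Singular and Gaussian fluctuations in game dynamical learning}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Players who adapt after finite batches of $N$ observations have fluctuating mixed strategies, commonly described by a Gaussian density obtained from an expansion in $N^{-1/2}$. We ask whether the stationary distribution has a density at all. For logit learning in non-degenerate symmetric two-player games, at a rational memory-loss rate $0<\lambda<1$, the answer for large batches is arithmetic. If $1/(1-\lambda)$ is an integer, the joint distribution of the two mixed strategies is singular for every $N$, although its dimension falls short of the maximum by an amount exponentially small in $N$. Otherwise it has a continuous density for all large $N$. If, in addition, deterministic learning has a globally attracting and linearly stable fixed point, this density converges uniformly to the Gaussian after rescaling. In the prisoner's dilemma, at the parameters for which Galla compared the Gaussian with simulations, the defection rate of a single player has no density at any batch size.
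\end{abstract}

\maketitle

Fluctuations caused by discrete events are routinely approximated by Gaussian noise, following van Kampen \cite{vankampen}. Galla \cite{galla} brought this method to learning in games. There the discrete events are the $N$ moves which a player observes before adapting, and old observations are forgotten at a rate $\lambda$. The batch-size expansion has since been applied to cycles of cooperation \cite{cycles}, and the same dynamics has been used to study fixation and escape \cite{realpe}. Among the predictions of the expansion is a bell-shaped stationary density of mixed strategies, which matches simulated histograms closely (Fig.~2a of \cite{galla}). In a finite population such a curve can only be the envelope of a lattice distribution. A forgetful learner, however, superimposes infinitely many lattices of decreasing spacing, so the curve might approximate a true density.

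Here we ask whether it does. For non-degenerate games, rational $\lambda$ and large batches, we find that the existence of a density depends neither on the payoffs nor on the strength of the players' response. There is no density at $\lambda=\frac12,\frac23,\frac34,\dots$, and there is a continuous one at every other rational rate. Limit distributions of learning models have been studied since Karlin \cite{karlin}, and the prototype of our problem is the Bernoulli convolution, a discounted sum of independent coin tosses. Erd\H{o}s found that arithmetic can make it singular \cite{erdos}. Densities at specified algebraic discount factors were obtained by Varj\'u and by Kittle \cite{varju}, among others, and Cheng, Fang, Ma and Zhang have recently given sharp criteria \cite{cheng,cheng2}. These results concern independent digits, whereas in a game each move changes the odds of later moves. For such state-dependent probabilities, the closest result known to us is that of B\'ar\'any, Simon, Solomyak and \'Spiewak \cite{bsss}. It gives absolute continuity for almost every parameter above an entropy threshold, in transversal families on the line, and so does not decide any given $\lambda$. Our results hold at specified parameters, for any number of actions and for feedback of any finite positive strength.

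We use the model of \cite{galla}. Players $X$ and $Y$ repeat a symmetric game with $p\ge2$ actions and payoff matrix $A$. Round $t$ belongs to batch $\ell(t)=\lfloor t/N\rfloor$. Within batch $\ell$ the moves $i(t)$ of $X$ and $j(t)$ of $Y$ are drawn independently from the mixed strategies $x_i\propto e^{\Gamma q_i(\ell)}$ and $y_j\propto e^{\Gamma r_j(\ell)}$. The scores are then updated,
\be\label{eq:scores}
q_k(\ell+1)=\beta q_k(\ell)+\frac1N\sum_{t:\,\ell(t)=\ell}A_{kj(t)},\qquad
r_k(\ell+1)=\beta r_k(\ell)+\frac1N\sum_{t:\,\ell(t)=\ell}A_{ki(t)} .
\ee
Throughout, $0<\Gamma<\infty$, $0<\lambda<1$, and
\[
\beta=1-\lambda,\qquad \theta=1/\beta,\qquad d=2(p-1).
\]
We assume that the game is {\em non-degenerate}, meaning that the matrix $B_{ij}=A_{ij}-A_{ip}-A_{pj}+A_{pp}$, $1\le i,j<p$, is invertible. In a degenerate game the stationary strategies lie on a submanifold of lower dimension, and there is trivially no density.

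The dynamics is simplest in terms of discounted counts of moves. Define $U=(U^X,U^Y)\in\R^d$ by
\be\label{eq:U}
q_i-q_p=\frac{\theta}{N}(BU^Y)_i+\frac{A_{ip}-A_{pp}}{\lambda},
\ee
and by the same relation between $r$ and $U^X$. Let $K(\ell)=(K^X(\ell),K^Y(\ell))\in\Z^d$ count how often each player uses the actions $1,\dots,p-1$ in batch $\ell$. Then (\ref{eq:scores}) becomes
\be\label{eq:chain}
U(\ell+1)=\beta\,[U(\ell)+K(\ell)] .
\ee
The strategy pair $z=(x,y)$, with $x_p$ and $y_p$ omitted, is $z=\sigma(U/N)$. The map $\sigma$ is a Lipschitz, real-analytic diffeomorphism of $\R^d$ onto the interior of the product of the two simplices, and it does not depend on $N$.

Let $\Omega$ be the closed product of simplices scaled by $\beta/\lambda$. The distance from $U/N$ to $\Omega$ contracts by at least a factor $\beta$ in each step. On $N\Omega$ the chain applies one of finitely many contractions, with positive Lipschitz probabilities. Such a chain has a unique stationary law \cite{bdeg}, and the stationary process is therefore ergodic. We write $\mu_N$ and $\pi_N$ for the stationary laws of $U$ and $z$, and $\avg{\cdots}$ for averages.

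Deterministic learning is the map $F(w)=\beta[w+\sigma(w)]$ for $w=U/N$. We call it {\em globally stable} if a fixed point $w^*$ attracts every point of $\Omega$ and the Jacobian $\mathbb{J}=DF(w^*)$ has spectral radius less than one. In that case we put $z^*=\sigma(w^*)$ and
\[
W=\sqrt N\,(U/N-w^*),\qquad \Delta=\sqrt N\,(z-z^*).
\]
The linear Langevin equation of \cite{galla} predicts centred Gaussian laws for $W$ and $\Delta$, with covariances
\be\label{eq:cov}
\Sigma=\beta^2\sum_{k\ge0}\mathbb{J}^k\,\Sigma_0\,(\mathbb{J}^k)^T
\qquad\mbox{and}\qquad D\sigma(w^*)\,\Sigma\,D\sigma(w^*)^T .
\ee
Here $\Sigma_0$ is the positive definite covariance of the counts in one round played at $z^*$. Our two main results are the following.

\result{Theorem 1}{Let the game be non-degenerate and let $\theta$ be an integer. For every $\Gamma>0$ and every $N\ge1$, the law $\pi_N$ is carried by a set of Hausdorff dimension less than $d$. In particular, its total variation distance from any law with a density is one.}

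\result{Theorem 2}{Let the game be non-degenerate and let $\theta$ be rational but not an integer. For every $\Gamma>0$, the law $\pi_N$ has a continuous density for all sufficiently large $N$. If deterministic learning is globally stable, the density of $\Delta$ converges to that of the Gaussian (\ref{eq:cov}) as $N\to\infty$, uniformly and in $L^1$.}

We begin with Theorem 1, which would be false for $U$ without the feedback between the players. If $p=\theta=2$ and the moves are independent fair coin tosses, each component of $U$ is a sum of $N$ independent uniform variables. We must show that no payoffs can produce a similar cancellation. The idea is to continue analytically to very large scores, which stationary players never reach, and at which play becomes pure.

\medskip\noindent{\em Proof of Theorem 1.}
Let $\nu$ be the stationary law of $U$ modulo $\Z^d$. By (\ref{eq:chain}) we have $U(\ell)\equiv\theta U(\ell+1)$, so $\nu$ is invariant and ergodic under multiplication by $\theta$ on the torus. An ergodic measure of entropy $h$ for this map is carried by a set of dimension $h/\ln\theta$, and $h<d\ln\theta$ unless the measure is uniform \cite{billingsley}. It therefore suffices to show that $\nu$ is not uniform.

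Suppose that it is. Write $U(0)=s+n$, with $s\in[0,1)^d$ and $n\in\{0,\dots,N\}^d$. Choose $k$ with $\theta^k>N+1$, and put $G=(\Z/\theta^k\Z)^d$. Iteration of (\ref{eq:chain}) gives
\[
\theta^kU(k)=s+n+Z,\qquad Z=\sum_{\ell=0}^{k-1}\theta^\ell K(\ell)\in\Z^d .
\]
The left side is uniform modulo $\theta^k\Z^d$. Hence, given $s$, the residue of $n+Z$ is uniform on $G$. For arbitrary $s\in\R^d$ define
\[
P_{nm}(s)={\rm Prob}\,[\,n+Z\equiv m\ {\rm mod}\ \theta^k\mid U(0)=s+n\,],\qquad m\in G .
\]
For Lebesgue almost every $s$ in the unit cube we have
\[
\sum_n{\rm Prob}[n\mid s]\,P_{nm}(s)=\theta^{-kd}\qquad\mbox{for all }m\in G .
\]
Thus the $(N+1)^d$ rows of $P(s)$, together with a row of ones, are linearly dependent. Each $P_{nm}$ is a finite sum of products of logit probabilities, and is real-analytic on all of $\R^d$. The maximal minors of the augmented matrix vanish on a set of positive measure, so they vanish on all of $\R^d$.

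Now take $s=T(e,e)$, where $Be=(-1,\dots,-1)$, and let $T\to\infty$. By (\ref{eq:U}) and (\ref{eq:chain}), the probability that both players use action $p$ throughout the first $k$ batches tends to one. On this event $Z=0$, so row $n$ tends to the unit vector at the residue of $n$. These unit vectors are distinct and leave at least one column empty, because $\theta^k>N+1$. Together with the row of ones they are linearly independent. Some maximal minor therefore has a non-zero limit, a contradiction.\done

For Theorem 2 we estimate the characteristic function $\widehat\mu_N(\xi)=\avg{e^{2\pi i\xi\cdot U}}$ at all frequencies. Let $\|t\|$ denote the distance from $t$ to the nearest integer, and set
\[
Q(t)=\sum_{k\ge1}\|\beta^kt\|^2 .
\]
For independent moves a bound in terms of $Q$ is immediate from a product formula. The next lemma shows that it survives the feedback. It assumes no stability, and so also covers cyclic or chaotic learning.

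\result{Lemma 1}{Let $g\ge\Gamma/(\lambda\beta)$. There is $c>0$, depending only on $A$ and $g$, such that for all $N\ge1$ and $\xi\in\R^d$,
\be\label{eq:fourier}
|\widehat\mu_N(\xi)|\le\exp\Big[-cN\sum_{j=1}^dQ(\xi_j)\Big].
\ee}

The proof combines two devices from statistical mechanics. We freeze all but a sparse set of variables, as in local limit theorems for Gibbs fields \cite{dobrushin}, and decouple the remaining ones by a bond representation of Edwards--Sokal type \cite{sokal}.

\medskip\noindent{\em Proof.}
Consider the component $\xi_1$, which belongs to action $1$ of player $X$. Fix integers $n,M\ge1$ and a residue class modulo $M$. Let $\Lambda$ be the set of rounds $-nN\le t<0$ in this class in which $X$ plays $1$ or $p$. Condition on $U(-n)$, on $\Lambda$, and on all moves in rounds $-nN,\dots,-1$ except those of $X$ in $\Lambda$. For $t\in\Lambda$ let $s_t=1$ if $X$ plays $1$, and $s_t=0$ otherwise.

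The strategies of $X$ depend only on the frozen data. The conditional law of $s$ is therefore proportional to $e^{H(s)}$, where
\[
H(s)=\sum_{t\in\Lambda}s_t\ln\frac{x_1(t)}{x_p(t)}+\sum_{t'}f_{t'}\Big(\sum_{t\in\Lambda}\alpha_{t't}s_t\Big).
\]
Here $\alpha_{t't}=(\Gamma/N)\beta^{\ell(t')-\ell(t)-1}$ if $\ell(t')>\ell(t)$, and $\alpha_{t't}=0$ otherwise. The function $f_{t'}$ is the log-probability of the move $j$ made by $Y$ in round $t'$. For each real $u$ there is a probability vector $y$ such that
\[
f_{t'}(u+\zeta)-f_{t'}(u)=-\ln\sum_ky_k\,e^{\zeta(A_{k1}-A_{kp}-A_{j1}+A_{jp})}.
\]
Put $R=12\max|A_{ij}|$. For complex $|\zeta|\le1/R$ the sum is within $e^{1/3}-1<0.4$ of one, so its logarithm has modulus less than one. Cauchy's estimate gives $|f_{t'}^{(m)}|\le m!\,R^m$ on the real line for $m\ge1$.

Expand $H(s)=\sum_{S\subset\Lambda}J_S\prod_{t\in S}s_t$. The log-odds are at most $Rg$ in modulus and $\sum_{t'}\alpha_{t't}\le g$, so $|J_{\{t\}}|\le2Rg$. Now let $S$ have $m\ge2$ elements, the largest being $t_1$. The coefficient $J_S$ is an $m$-fold mixed difference of $H$, whence
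\[
|J_S|\le m!\,R^m\sum_{t'}\prod_{t\in S}\alpha_{t't}
\le m!\,R^mg\prod_{t\in S\setminus\{t_1\}}\frac{\Gamma}{N}\beta^{(t_1-t)/N-1}.
\]
The differences $t_1-t$ are positive multiples of $M$, and
\[
\sum_{i\ge1}\frac{\Gamma}{N}\beta^{iM/N-1}\le\frac{\Gamma}{\beta M\ln\theta}\le\frac gM .
\]
A set containing a given round is determined by these differences and by the rank of that round in the set. Hence
\[
\sum_{S\ni t,\,|S|=m}|J_S|\le m\cdot m!\,R^mg\,\frac{(g/M)^{m-1}}{(m-1)!}=m^2(Rg)^mM^{1-m}.
\]
We can thus fix $M$, depending only on $Rg$, so that
\be\label{eq:small}
\sum_{S\ni t,\,|S|\ge2}|J_S|\,e^{|S|}\le\frac12\qquad\mbox{for every }t\in\Lambda .
\ee

For $|S|\ge2$, add a constant to $J_S\prod_{t\in S}s_t$ to obtain a function $\phi_S$ with values in $[0,|J_S|]$. Given $s$, declare each such $S$ open, independently, with probability $1-e^{-\phi_S(s)}\le|J_S|$. The joint weight of $s$ and the family of open sets is proportional to
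\[
\prod_te^{J_{\{t\}}s_t}\prod_{S\ {\rm open}}\big(e^{\phi_S(s)}-1\big).
\]
Call a round free if it lies in no open set. Given the open sets, the free variables are independent of each other and of the rest, with log-odds $J_{\{t\}}$. A variable in $\{0,1\}$ with mean $v$ satisfies $|\avg{e^{2\pi i\psi s}}|\le e^{-8v(1-v)\|\psi\|^2}$. A free round $t$ therefore contributes to the characteristic function of $U(0)$ a factor of modulus at most $e^{-\gamma_t}$, where
\[
\gamma_t=e^{-2Rg}\,\|\beta^{-\ell(t)}\xi_1\|^2\le1 .
\]
Write $\gamma(S)=\sum_{t\in S}\gamma_t$, and note that $e^{\gamma(S)}-1\le\gamma(S)e^{|S|}$. The modulus of the conditional characteristic function is at most
\[
\Big\langle\prod_{t\ {\rm free}}e^{-\gamma_t}\Big\rangle
\le e^{-\gamma(\Lambda)}\Big\langle\prod_{S\ {\rm open}}e^{\gamma(S)}\Big\rangle
\le\exp\Big[-\gamma(\Lambda)+\sum_{|S|\ge2}|J_S|\,\gamma(S)\,e^{|S|}\Big]
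\le e^{-\gamma(\Lambda)/2},
\]
where the last step is (\ref{eq:small}).

It remains to remove the conditioning. Whatever happened earlier, a round in our residue class belongs to $\Lambda$ with probability at least $e^{-Rg}/p$. Since $1-e^{-\gamma_t/2}\ge\gamma_t/4$, we obtain
\[
|\widehat\mu_N(\xi)|\le\exp\Big[-\frac{e^{-Rg}}{4p}\sum_{t\ {\rm in\ the\ class}}\gamma_t\Big].
\]
For some class the sum is at least $(N/M)e^{-2Rg}\sum_{k=1}^n\|\beta^k\xi_1\|^2$. Let $n\to\infty$. The same bound holds for each component of $\xi$, and the geometric mean of the $d$ bounds is (\ref{eq:fourier}), with $c=e^{-3Rg}/(4pMd)$.\done

The game has now dropped out of the problem, and what remains is arithmetic.

\result{Lemma 2}{If $\theta>1$ is rational and not an integer, then $\int_\R e^{-\tau Q(t)}dt<\infty$ for some $\tau<\infty$.}

We round the numbers $\beta^kt$ and count the failures of their linear recurrence. This idea goes back to Erd\H{o}s and Kahane, see \cite{shmerkin}. It also underlies \cite{cheng,cheng2}, where Banthia is credited with a grouping of frequencies at $\beta=2/3$. For $\theta<2$ the lemma can be deduced from \cite{cheng}. We include a short direct proof for all $\theta$.

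\medskip\noindent{\em Proof.}
Write $\theta=a/b$ in lowest terms. Let $n_k$ be an integer nearest to $\beta^kt$, and put $e_k=bn_k-an_{k+1}$. Only finitely many of these integers are non-zero, and
\be\label{eq:errors}
bn_1=\sum_{k\ge1}e_k\theta^{k-1},\qquad \sum_k|e_k|\le\sum_ke_k^2\le4a^2Q(t).
\ee
The value of $n_1$ confines $t$ to an interval of length $\theta$. We claim that at most $(32a)^m$ integers have a shortest representation of length $m$ as a sum of terms $\pm\theta^k$, $k\ge0$. By (\ref{eq:errors}), the measure of $\{Q\le m\}$ then grows at most exponentially in $m$, which proves the lemma.

Since $b\ge2$, we can take the valuation ${\rm val}$ at a prime dividing $b$. Define the level of a non-zero rational $u$ to be $-{\rm val}(u)/{\rm val}(b)$. Multiplication by $\theta$ raises the level by one, and integers have level at most zero. The level of a sum is at most the largest level of its terms, with equality if that level occurs only once.

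In a shortest representation of an integer no subsum vanishes. Start with each term as a cluster of its own. As long as the sums of two clusters have the same positive level, merge the two. At the end the positive levels are distinct. The total is an integer, so no positive level can remain.

The history of a cluster with $s$ terms is a binary tree with $s$ signed leaves, and there are at most $8^s$ such trees. The tree determines the exponents up to a common shift. This follows by induction, since equality of levels fixes the relative shift at each merger.

To bound the number of shifts, let $k_-$ and $k_+$ be the smallest and largest exponents in a cluster. Call $k_+$ minus the level its depth. We show by induction that the depth is at most $a^s$. It is zero for a single term. Merging never raises the level, so all exponents in a merged cluster are at least the common level of its two parts. Hence $D=k_+-k_-\le a^{s-1}$. The sum of the cluster is $\theta^{k_-}b^{-D}I$ for an integer $I$ with $0<|I|\le sa^D$. Its depth is therefore
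\[
\frac{{\rm val}(I)}{{\rm val}(b)}\le\log_2s+a^{s-1}\log_2a\le a^s .
\]
A final cluster has level at most zero, so $0\le k_+\le a^s$. Its sum can thus take at most $8^s(a^s+1)\le(16a)^s$ values. There are at most $2^m$ ordered lists of cluster sizes with total $m$, and the claim follows.\done

\noindent{\em Proof of Theorem 2.}
By the two lemmas, $\widehat\mu_N$ is integrable once $cN\ge\tau$. Then $\mu_N$ has a continuous density of compact support, and so does $\pi_N$.

Assume global stability. We first prove weak convergence. The variable $w=U/N$ obeys
\[
w(\ell+1)=F(w(\ell))+\beta\zeta(\ell)/\sqrt N,\qquad \zeta=[K-N\sigma(w)]/\sqrt N,
\]
with $\avg{|\zeta|^2}\le2$. Linear stability and compactness give an $n$ such that $|F^n(w)-w^*|\le\frac12|w-w^*|$ on $\Omega$. As $F$ is Lipschitz, $\avg{|w(n)-F^n(w(0))|^2}\le C^2/N$ with $C$ independent of $N$. Stationarity then yields $\avg{|W|^2}\le4C^2$, so the laws of $W$ are tight. Moreover,
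\[
W(1)=\mathbb{J}W(0)+\beta\zeta(0)+O\big(|W(0)|^2/\sqrt N\big).
\]
The conditional law of $\zeta(0)$ tends to the centred Gaussian with covariance $\Sigma_0$, uniformly for bounded $W(0)$. The characteristic function of any limit law therefore satisfies $\varphi(\eta)=\varphi(\mathbb{J}^T\eta)\,e^{-2\pi^2\beta^2\eta\cdot\Sigma_0\eta}$. Iteration identifies the limit as the Gaussian with covariance $\Sigma$.

By Lemma 1 the characteristic function of $W$ is bounded in modulus by $\prod_je^{-cNQ(\eta_j/\sqrt N)}$. For $|t|\le\frac12$ we have $Q(t)\ge\beta^2t^2$, so the $j$th factor is at most $e^{-c\beta^2\eta_j^2}$ when $|\eta_j|\le\sqrt N/2$. For $|t|>\frac12$, some $\beta^k|t|$ with $k\ge1$ lies in $[\beta/2,1/2]$, and $Q(t)\ge\beta^2/4$. The integral of the factor over the remaining frequencies is thus
\be\label{eq:far}
\sqrt N\int_{|t|>1/2}e^{-cNQ(t)}dt\le\sqrt N\,e^{-(cN-\tau)\beta^2/4}\int_\R e^{-\tau Q(t)}dt\longrightarrow0 .
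\ee
The characteristic functions therefore converge in $L^1$, and the densities of $W$ converge uniformly.

Finally, $\Delta=\sqrt N[\sigma(w^*+W/\sqrt N)-z^*]$. These maps tend, in $C^1$ on compact sets, to the invertible linear map $D\sigma(w^*)$, so the densities of $\Delta$ converge locally uniformly. The maps are uniformly Lipschitz, and their Jacobian determinants are uniformly bounded away from zero on the support of $W$. The densities of $\Delta$ are hence uniformly small far from the origin when $N$ is large, and the convergence is uniform. Convergence in $L^1$ follows from Scheff\'e's lemma.\done

Lemma 1 also allows us to import results on independent digits. Let $\nu_v$ be the law of $\sum_{k\ge1}\beta^ks_k$, for independent $s_k\in\{0,1\}$ with mean $0<v\le\frac14$. Since $1-u\ge e^{-2u}$ on $[0,\frac34]$,
\be\label{eq:bern}
|\widehat\nu_v(t)|^2=\prod_{k\ge1}\big[1-4v(1-v)\sin^2(\pi\beta^kt)\big]\ge e^{-8\pi^2vQ(t)} .
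\ee
The Erd\H{o}s--Kahane theorem states that $\widehat\nu_v$ decays as a power of $|t|$ for all $\beta\in(0,1)$ outside a set of Hausdorff dimension zero \cite{shmerkin}. By (\ref{eq:bern}) this implies the conclusion of Lemma 2. The conclusions of Theorem 2 therefore hold for all real $\lambda\in(0,1)$ outside such a set. A second application reaches on-line learning, $N=1$.

\result{Corollary}{For each non-degenerate game and each $g_0>0$ there is $\lambda_0>0$ with the following property. If $\lambda<\lambda_0$ is rational and $0<\Gamma\le g_0\lambda$, then $\pi_N$ has a continuous density for every $N\ge1$.}

\noindent{\em Proof.}
We use the theorem of \cite{cheng}, also contained in Theorem B of \cite{cheng2}, that for rational $\beta\in(\frac12,1)$ the law $\nu_v$ has a square-integrable density if $v^2+(1-v)^2<\beta$. Take $c$ from Lemma 1 with $g=2g_0$. Put $v=\min\{\frac14,c/(8\pi^2)\}$ and $\lambda_0=2v(1-v)$. For rational $\lambda<\lambda_0$, Plancherel's theorem and (\ref{eq:bern}) give $\int e^{-cQ}dt<\infty$. By (\ref{eq:fourier}), $\widehat\mu_N$ is integrable for all $N\ge1$.\done

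We next explain why simulations with large batches do not reveal the singularity of Theorem 1. Recall that $W$ is an affine function of the score differences.

\result{Theorem 3}{Let the game be non-degenerate, let $\theta$ be an integer, and fix $\Gamma>0$. There is $\kappa>0$ such that, for large $N$, the law $\pi_N$ gives no mass to sets of dimension less than $d-e^{-\kappa N}$. Suppose further that deterministic learning is globally stable, and add to the components of $W$ independent centred Gaussian errors of standard deviation $\delta_N$, where
\[
\exp(-e^{\kappa N})\le\delta_N\longrightarrow0 .
\]
Then the resulting density converges uniformly to that of the Gaussian with covariance $\Sigma$.}

\noindent{\em Proof.}
Equation (\ref{eq:errors}) remains valid with $a=\theta$ and $b=1$. If $|t|\le\theta^n/2$, then $e_k=0$ for $k>n$, and $e_1,\dots,e_n$ confine $t$ to an interval of length $\theta$. Hence
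\[
\int_{|t|\le\theta^n/2}e^{-cNQ(t)/2}dt\le\theta^{1+n\epsilon},\qquad
\theta^\epsilon=\sum_{m\in\Z}e^{-cNm^2/(8\theta^2)} .
\]
For some $\kappa>0$ and all large $N$ we have $d\epsilon\le e^{-\kappa N}$. The integral over $|t|\le T$ is then at most $CT^\epsilon$ for all $T\ge1$, with $C$ independent of $N$. By Lemma 1 the energy integral $\int|\widehat\mu_N(\xi)|^2|\xi|^{s-d}d\xi$ is finite for $0<s<d-d\epsilon$. A measure of finite $s$-energy gives no mass to sets of dimension less than $s$ \cite{mattila}, which proves the first assertion.

The errors multiply the characteristic function of $W$ by $e^{-2\pi^2\delta_N^2|\eta|^2}$. In the proof of Theorem 2 we may therefore replace (\ref{eq:far}) by
\[
\sqrt N\,e^{-cN\beta^2/8}\int_\R e^{-cNQ(t)/2}e^{-\delta_N^2t^2}dt\le C'\sqrt N\,e^{-cN\beta^2/8}\,\delta_N^{-\epsilon}\longrightarrow0 ,
\]
since $\delta_N^{-\epsilon}\le e$. The other steps of the convergence proof did not use the arithmetic of $\theta$.\done

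We now turn to the two examples of \cite{galla}. The prisoner's dilemma has $A_{CC}=3$, $A_{CD}=0$, $A_{DC}=5$ and $A_{DD}=1$, so that $B=-1$. In the maximum norm $F$ has Lipschitz constant at most $\beta+\Gamma/4$, and deterministic learning is globally stable for $\Gamma<4\lambda$. This covers the three forgetful cases in Fig.~1a of \cite{galla}, where $\Gamma=\frac12$. The rate $\lambda=\frac14$ falls under Theorem 2, and the rates $\frac12$ and $\frac34$ under Theorems 1 and 3. The histograms in Fig.~2a of \cite{galla} are taken at $\Gamma=\lambda=\frac12$. They show defection rates rather than the joint law, and a singular law can have smooth marginals. A separate argument is therefore needed.

\result{Theorem 4}{In this prisoner's dilemma, at $\Gamma=\lambda=\frac12$ and for every $N\ge1$, the stationary law of either player's defection rate is carried by a set of Hausdorff dimension less than one.}

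We show that one Fourier coefficient, viewed as a partition function with complex fields, does not vanish. The tool is a system of correlation equations in a Banach algebra, as in high-temperature analyticity proofs \cite{israel}.

\medskip\noindent{\em Proof.}
Let $K$ count cooperative moves, and write $(u_k,v_k)=U(-k)/N$. In batch $-k$, player $X$ cooperates with probability $L(-1-v_k)$ and player $Y$ with probability $L(-1-u_k)$, where $L(h)=1/(1+e^{-h})$. By symmetry and the first paragraph of the proof of Theorem 1, applied to $U^Y$ alone, it suffices to show that $\langle e^{2\pi iU^Y(0)}\rangle\ne0$. Averaging over batch $-1$ turns this coefficient into $\avg{\Phi}$, where
\[
\Phi=\tanh^N\Big(\frac{1+u_1}{2}\Big)\prod_{k\ge2}e^{i\alpha_kK^Y(-k)},\qquad\alpha_k=2\pi\,2^{-k}.
\]
This is a nowhere vanishing function of the moves in batches $-2,-3,\dots$

Index these moves by $a$, and let $s_a\in\{0,1\}$ indicate cooperation. Put $\chi_a=\frac43(s_a-\frac14)$, and $\chi_S=\prod_{a\in S}\chi_a$ for finite sets $S$. Since $\chi_a^2=\frac23\chi_a+\frac13$, the norm $\|\sum_Sc_S\chi_S\|_*=\sum_S|c_S|$ is submultiplicative, and it dominates the supremum norm. Each of $u_k$, $v_k$, $K^X/N$ and $K^Y/N$ is a convex combination of the $s_a$, and so lies within $\frac34$ of the constant $\frac14$ in this norm. This remains true if one $s_a$ is replaced by a number in $[0,1]$.

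We need two numerical estimates. For $0\le\alpha\le\pi/2$ let $h_0=-\frac54+i\alpha$ and $L_0=L(h_0)$. The poles of $L$ are the odd multiples of $i\pi$, each with residue one. The nearest is at distance $D=|\frac54+i(\pi-\alpha)|$ from $h_0$, and the inverse squares of all the distances sum to
\[
\frac{\sinh\frac54}{\frac52\,(\cosh\frac54+\cos\alpha)}\le1.29\,|L_0(1-L_0)| .
\]
We keep the Taylor series of $L$ at $h_0$ exactly to second order, and bound its later coefficients by the partial fraction expansion. For $\|h-h_0\|_*\le\rho<D$ this gives
\[
\big\|L(h)-\tfrac14\big\|_*\le\Psi(\alpha,\rho)=\big|L_0-\tfrac14\big|+|L_0(1-L_0)|\left[\rho+\big|\tfrac12-L_0\big|\rho^2+\frac{1.29\,\rho^3}{D(D-\rho)}\right].
\]
The function $\Psi$ increases in both arguments, and substitution gives
\be\label{eq:table}
\begin{array}{c|ccccc}
(\alpha,\rho)&(0,\frac34)&(\frac\pi2,\frac34)&(\frac\pi4,\frac54)&(\frac\pi8,\frac{13}8)&(\frac\pi{32},\frac74)\\[2pt]\hline
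\Psi<&0.20&0.65&0.62&0.74&0.73
\end{array}
\ee
Similarly, if $\|u-\frac14\|_*\le\frac34$, expansion of $1/\sinh$ about $\frac54$ yields
\be\label{eq:sinh}
\Big\|\frac1{\sinh(1+u)}\Big\|_*\le\frac1{\sinh\frac54}+\frac{3\cosh\frac54}{4\sinh^2\frac54}+\frac{(\frac34)^2}{(\frac54)^2\cdot\frac12}+\frac{(\frac34)^2}{3(\pi-\frac34)}<1.98 .
\ee
The third term bounds the contribution of the pole at zero to orders two and higher, and the fourth that of all the other poles.

For a move $a$, multiply $\Phi$ by the conditional probability of $s_a$ given all other moves in batches $-2,-3,\dots$ Let $e^{h_a}$ be the ratio of the values of this product at $s_a=1$ and $s_a=0$. If $a$ is a move of $Y$ in batch $-k$, it changes $v_j$ by $2^{j-k}/N$ for $j<k$, and so
\[
h_a=-1-u_k+i\alpha_k+\sum_{j=2}^{k-1}2^{j-k}\int_0^1\Big[L(-1-v_j)-\frac{K^X(-j)}N\Big]ds_a .
\]
Each integrand has norm at most $\Psi(0,\frac34)+\frac34<1$. Therefore
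\[
\|h_a+\tfrac54-i\alpha_k\|_*\le\tfrac74-2^{2-k}.
\]
For a move of $X$ the players are interchanged, and $i\alpha_k$ is replaced by $2^{1-k}\int_0^1ds_a/\sinh(1+u_1)$. By (\ref{eq:sinh}) we then have $\|h_a+\frac54\|_*\le\frac74$. The last four columns of (\ref{eq:table}) cover the moves of $Y$ with $k=2$, $k=3$, $k\in\{4,5\}$ and $k\ge6$ respectively. The last column also covers all moves of $X$. Thus $\|L(h_a)-\frac14\|_*\le0.74$ for every move.

For $a\in S$, summation over $s_a$ gives
\[
\avg{\Phi\chi_S}=\tfrac43\avg{\Phi\,\big[L(h_a)-\tfrac14\big]\,\chi_{S\setminus\{a\}}} .
\]
Hence $|\avg{\Phi\chi_S}|\le0.99\,\sup_T|\avg{\Phi\chi_T}|$ for every non-empty $S$, and the supremum is finite. If $\avg\Phi$ were zero, all $\avg{\Phi\chi_T}$ would vanish. The $\chi_T$ span all functions of finitely many moves, so $\Phi$ would vanish almost surely, which is false.\done

Rock-paper-scissors is non-degenerate as well, with $\det B=9$. Deterministic learning is globally stable whenever $9\Gamma^2\le16\lambda\beta$, by a relative entropy argument familiar from regularised mirror descent \cite{sokota}. To see this, keep all three components of $x$ and $y$, and let $z^*$ be uniform play. Let ${\cal D}$ be the relative entropy summed over both players, and use the norm $|z|^2=|x|_1^2+|y|_1^2$. One step reads $\ln x'=\beta\ln x+\Gamma Ay+{\rm const}$, and likewise for $y'$. Pairing with $z'-z^*$ and using the antisymmetry of $A$ gives
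\[
{\cal D}(z^*|z')-\beta{\cal D}(z^*|z)+\beta{\cal D}(z'|z)+\lambda{\cal D}(z'|z^*)
=\Gamma\big[(x'-x^*)\cdot A(y-y')+(y'-y^*)\cdot A(x-x')\big].
\]
For vectors whose components sum to zero, $|u\cdot Av|\le\frac34|u|_1|v|_1$, as one checks on differences of pure strategies. The right side is thus at most $\frac34\Gamma|z'-z||z'-z^*|$. By Pinsker's inequality the last two terms on the left sum to at least $\sqrt{\lambda\beta}\,|z'-z||z'-z^*|$. Hence ${\cal D}(z^*|z')\le\beta{\cal D}(z^*|z)$, which gives both global attraction and linear stability. The noise-sustained cycles in Fig.~4 of \cite{galla} have $\lambda=0.01$ and $\Gamma=0.1$. They satisfy this condition, and $\theta=100/99$, so the Gaussian is the uniform limit of their rescaled stationary densities.

In summary, for non-degenerate games with globally stable deterministic learning, the batch-size expansion always gives the correct weak limit. At rational memory-loss rates it is correct in total variation exactly when $1/(1-\lambda)$ is not an integer. At the exceptional rates the error in total variation stays maximal however large the batch, and yet a doubly exponentially small measurement error restores the Gaussian limit. We have not determined the smallest batch size at which a density appears in Theorem 2. Nor have we classified all irrational rates, or decided the regularity of a single player's strategy at integer $\theta$ in general games. For independent digits the onset of a density at algebraic rates outside the Salem case is governed by an entropy threshold \cite{cheng,cheng2}, and it would be interesting to know whether the same holds for players who react to each other.

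\end{document}
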